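\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\done}{\mathtt{done}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{From Search Trees to Single Steps: A Short Proof of CoT Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalev-Shwartz and Shashua give two conditions for learning to reason from
successful Chains-of-Thought (CoTs) and a validator: one can learn to propose
a correct step with fixed probability, and one can learn where a failed chain
went wrong. We give a short, complete proof of their theorem, with no search
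tree and no retraining, by a union bound and a telescoping sum. Their argument
takes for granted that what is learned on demonstrated prefixes carries over
to other correct prefixes. We measure the loss in this transfer by an explicit
drift term. When the term is zero, we obtain their conclusion, with the same
supervision and the same order of search cost. It is provably zero when
solutions are unique, as in their two families of examples. A counterexample
shows that the statement is false if the term is simply omitted.
\end{abstract}

\section{Introduction}

A reasoner that is right only part of the time can still solve long problems,
provided that it recognizes its mistakes. Theorem~1 of \citet{SS25} turns this
principle into a claim about learning: if a weak next-step generator and a
backtracking rule are both efficiently learnable, then successful chains and a
validator suffice for learning to solve new problems. Their construction, the
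\emph{diligent learner}, grows a depth-first search tree. Its analysis combines
a geometric-series estimate for the search with an induction in which the model
is repeatedly retrained on the trees it generates.

Our starting observation is that the search needs just one bit from each
attempt: was the first new step correct? To illustrate, suppose that a student
tries to prove an inequality by induction and gets stuck on the fifth line. If
hindsight places the mistake after the first line, she keeps the decision to
use induction. Otherwise she tries another opening. Either way she can throw
away the rest of the attempt. Her proof grows one line at a time, and no line
that she has kept is ever reconsidered.

What remains is to learn this hindsight when the data contains no failures. The
learner must label its own failed attempts by trying to complete their
prefixes. These labels can be wrong, whereas a PAC learner promises nothing
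unless its whole sample is labeled correctly. The original argument does not
address this point. We handle it with one \emph{control run}: an example is kept
only if the current solver can finish the same problem from the demonstrated
step.

The first contribution of this paper is the resulting proof, all of which is in
Section~\ref{sec:learner}. It treats both learners as black boxes and invokes
no result of \citet{SS25}.

The second contribution concerns the statement. ``CoT learnability'' is not
formally defined in \citet{SS25}, and the proof there applies guarantees learned
on demonstrated prefixes to generated ones. Read with this transfer included,
their theorem is the case $\tau=0$ of our Theorem~\ref{thm:main}. Read with no
such qualification, it is not proved here, and it cannot be:
Theorem~\ref{thm:lower} refutes it.

\section{CoT learnability: The model}

A \emph{step} is a string of at most $n$ tokens, possibly marked $\done$. A
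\emph{chain} is a sequence of steps $c=(v_1,\ldots,v_t)$, where $v_1=x$ is the
problem and $|c|=t\le T$. Here $T\ge2$ is the depth limit, written $T_{\max}$ in
\citet{SS25}. A chain is \emph{terminal} if it has length $T$ or ends in a step
marked $\done$. Terminal chains are not extended. We write $c_{\le j}$ for the
first $j$ steps of $c$, with $c_{\le j}=c$ when $j\ge|c|$.

A \emph{validator} accepts or rejects each terminal chain. A chain is
\emph{correct} if it is a prefix of an accepted chain, possibly the whole of it.
Thus prefixes of correct chains are correct, and a terminal chain is correct
exactly when it is accepted. For a rejected chain $c$ whose problem is solvable,
the backtracking target is
\[
  \beta(c)=\max\{j : c_{\le j}\text{ is correct}\}.
\]

The learner may query the validator, and it receives independent \emph{golden
paths} $g\sim D$, where $D$ is an unknown distribution over accepted chains. It
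has no other supervision. Its output is a \emph{solver}, a randomized procedure
that is started from a chain $q$ and either returns an accepted chain with
prefix $q$ or fails. Let
\[
  s(q)=\Pr[\text{the solver succeeds when started from }q].
\]
The goal is to make $\E_{g\sim D}s(g_{\le1})$, the success probability on a new
problem, close to $1$, with training and inference both in polynomial time.

\section{What do the two conditions give?}

We use the two notions of learning from \citet{SS25}, with a single parameter
$\epsilon$ for accuracy and confidence. In both, the sample size $m$, the running
time, and the time to evaluate the output are polynomial in $n,T,1/\epsilon$.

\begin{definition}[PAC learner for backtracking]
For every distribution over rejected chains of solvable problems, given $m$
independent examples $(c,\beta(c))$, the learner outputs a \emph{backtracker} $b$
that, with probability at least $1-\epsilon$, satisfies
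$\Pr_c[b(c)\ne\beta(c)]\le\epsilon$.
\end{definition}

A \emph{generator} $h$ maps a non-terminal chain $p$ to a distribution over
steps. It is \emph{$\gamma$-correct at $p$} if
$\Pr_{v\sim h(p)}[(p,v)\text{ is correct}]\ge\gamma$.

\begin{definition}[$\gamma$-GPAC learner for next steps]
For every $i<T$ and every distribution over correct chains $(p,v)$ with $|p|=i$,
given $m$ independent examples, the learner outputs a generator $h$ that, with
probability at least $1-\epsilon$, satisfies
$\Pr_p[h\text{ is not $\gamma$-correct at }p]\le\epsilon$.\footnote{\citet{SS25}
require this only when every correct $v$ has positive probability given $p$.
The two versions are equivalent. Replace $v$ by a uniformly random correct step
with probability $\lambda$. This preserves the law of $p$ and changes the law of
the sample by at most $m\lambda$ in total variation. Now let $\lambda\to0$.}
\end{definition}

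Our solver proposes steps using learned generators, so it may follow a correct
route other than the demonstrated one. The next definition measures how much
this costs.

\begin{definition}[Drift]\label{def:drift}
For $1\le i<T$, let $\tau_i$ be the least number in $[0,1]$ such that
\begin{equation}\label{eq:drift}
  s(q)\ \ge\ (1-\tau_i)\,s(g_{\le i+1})
\end{equation}
whenever $g$ is in the support of $D$, $|g|>i$, and $q$ is a correct proper
extension of $g_{\le i}$ that the generators can produce. The \emph{drift} of the
solver is $\tau=\max_i\tau_i$.
\end{definition}

Drift only compares starting points. A solver with zero drift may still fail on
every problem.

\begin{theorem}\label{thm:main}
Suppose that
\begin{itemize}
\item for some $\gamma\in(0,1]$ there is a $\gamma$-GPAC learner for next steps, and
\item there is a PAC learner for backtracking.
\end{itemize}
Let $\delta\in(0,1)$ and $B=\lceil\ln(2T/\delta)/\gamma\rceil$. The stepwise
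learner of Section~\ref{sec:learner} uses only golden paths and the validator,
runs in time $\mathrm{poly}(n,T,1/\gamma,1/\delta)$, and outputs a solver that
generates at most $B(T-1)$ terminal chains per problem. With probability at
least $1-\delta$ over training,
\[
  \E_{g\sim D}s(g_{\le1})\ \ge\ 1-\delta-T\tau .
\]
If every problem has at most one accepted chain, then $\tau=0$.
\end{theorem}

The search budget has the same order as the bound on backtrack leaves in Lemma~1
of \citet{SS25}. The last assertion covers their parity and shortest-path
examples, including the boosted versions. Before giving the proof, we explain
why the drift appears and which ideas come from earlier work.

\section{How \emph{not} to prove CoT learnability}

\paragraph{Ignoring drift:}
In Section~5.1 of \citet{SS25}, the procedure $f_t$ is trained to supply the last
$t$ steps after a golden prefix. The induction then uses its guarantee, with no
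loss, after a correct step that the model has generated. In our notation this
treats $\tau$ as zero. The two conditions do not justify it, because a generator
may prefer a correct step whose continuation is almost never demonstrated.

\begin{example}\label{ex:secret}
Let $T\ge3$. An instance is given by a function $r:\{0,1\}^n\to\{0,1\}^n$ and a
string $k\in\{0,1\}^n$, both unknown. Each problem $x\in\{0,1\}^n$ has exactly
two accepted chains,
\[
  (x,\ \done\ r(x))\qquad\text{and}\qquad(x,\ \star,\ \done\ k),
\]
where $\star$ is a fixed step. A golden path has a uniform $x$ and,
independently, takes the second form with probability $2^{-n}$.
\end{example}

\begin{theorem}\label{thm:lower}
The family in Example~\ref{ex:secret} satisfies both conditions of
Theorem~\ref{thm:main}, with $\gamma=1$. Yet for every algorithm that uses at most
$M$ golden paths, and at most $Q$ validator queries over training and inference,
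there is an instance on which it solves a new problem with probability at most
$(2M+Q+1)2^{-n}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It plays no role in the proof of
Theorem~\ref{thm:main}.

\paragraph{Assuming expert labels:}
\citet{BBFLS26} amplify a weak generator by filtering its proposed steps through
a learned verifier, and our solver rests on the same idea. Their verifier is
learned online, from an expert who labels generated prefixes or from a list of
all correct traces for each problem. Here we have just a PAC learner and one
trace per sampled problem, so the labels must be produced by the learner.

\paragraph{Trusting every self-generated label:}
A prefix can be labeled by trying to complete it, as in \citet{Wang24} and
\citet{SS25}. A reverse curriculum \citep{SC18,Xi24,SS25} makes completions
likely. We use both ideas, in the form of Policy Search by Dynamic Programming
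\citep{BKNS03}: train one model per depth, last depth first, and telescope along
a baseline distribution. These ideas leave the label errors to be dealt with.
The direct remedy is to demand failure probability below $1/m$ at depth $i+1$,
so as to get $m$ clean labels at depth $i$. But this raises the sample size at
depth $i+1$, and the demands compound over the depths. The control run lets us
use the same accuracy at every depth.

\section{The Stepwise Learner: A Short Proof of CoT Learnability}\label{sec:learner}

The solver has a generator $h_i$ and a backtracker $b_i$ for each $1\le i<T$. A
\emph{rollout} from $p$ extends $p$ until it is terminal, drawing the next step
from $h_j$ when the current length is $j$. At a non-terminal chain $p$ of length
$i$, the solver makes the following move.
\begin{quote}
Draw $B$ independent rollouts from $p$. A rollout $c$ \emph{passes} if the
validator accepts it or if $b_i(c)>i$. Take the first $c$ that passes and move to
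$c_{\le i+1}$. If none passes, fail.
\end{quote}
It repeats this with fresh randomness. At a terminal chain it stops, and it
succeeds if that chain is accepted. There are at most $T-1$ moves, hence at most
$B(T-1)$ rollouts.

For a correct non-terminal $p$ of length $i$ and a rollout $c$ from $p$, define
\[
  \miss(p)=\Pr[c_{\le i+1}\text{ is not correct}]^B,\qquad
  \err(p)=\Pr[c\text{ is rejected and }b_i(c)\ne\beta(c)].
\]
Both are $0$ for terminal $p$. If $h_i$ is $\gamma$-correct at $p$, then
$\miss(p)\le e^{-\gamma B}\le\delta/(2T)$.

\begin{lemma}\label{lem:move}
From a correct non-terminal chain $p$, the solver moves to a correct chain with
probability at least $1-\miss(p)-B\,\err(p)$.
\end{lemma}
\begin{proof}
Let $i=|p|$. By a union bound, with at least this probability some rollout has
$c_{\le i+1}$ correct, and $b_i$ agrees with $\beta$ on all the rejected rollouts.
In that case a rollout passes exactly when $c_{\le i+1}$ is correct.
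\end{proof}

\begin{remark}
If the generators and backtrackers are assumed to be accurate on the correct
prefixes that the solver itself visits, as in Lemma~1 of \citet{SS25}, we are
already done. A run whose moves are all correct succeeds, so the failure
probability is at most the expected sum of $\miss(p)+B\,\err(p)$ over those
prefixes. The rest of the proof deals with learning from golden paths.
\end{remark}

\subsection{The Training Process}

Let $\epsilon=1/\lceil5BT/\delta\rceil$, let $m$ be a sample size that suffices for
both learners with this $\epsilon$, and put
\[
  N=m/\epsilon^2,\qquad K=N/\epsilon .
\]
Each model is trained from $N$ independent \emph{trials}. A trial is either
discarded or kept, and a kept trial supplies one example. We give the first $m$
examples to the appropriate learner. If there are fewer than $m$, we output a
fixed default model.

\begin{lemma}\label{lem:keep}
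Suppose that all kept examples are correctly labeled. Then, with probability at
least $1-2\epsilon$, the trained model satisfies
\[
  \Pr[\text{a fresh trial is kept and the model errs on it}]\le\epsilon .
\]
(A generator errs at $p$ if it is not $\gamma$-correct at $p$.)
\end{lemma}
\begin{proof}
If a trial is kept with probability at most $\epsilon$, every model qualifies.
Otherwise the expected number of trials needed to keep $m$ is at most
$m/\epsilon$, so by Markov's inequality $N$ trials suffice except with probability
$\epsilon$. In an unlimited sequence of trials, the first $m$ kept examples are
independent draws from the law of a trial conditioned on being kept. The learner
meets its guarantee for this law except with probability $\epsilon$.
\end{proof}

\paragraph{Generators:}
We first train all the $h_i$. A trial for $h_i$ draws $g\sim D$ and is kept if
$|g|>i$. Its example is $g_{\le i}$, labeled by the next step of $g$.

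\paragraph{Backtrackers:}
We then train $b_{T-1},\ldots,b_1$, in this order. When the turn of $b_i$ comes,
the solver is already fixed on all chains longer than $i$, and therefore so is
$\tau_i$. A trial for $b_i$ goes as follows.
\begin{enumerate}
\item Draw $g\sim D$. Discard the trial if $|g|\le i$.
\item Draw a rollout $c$ from $g_{\le i}$. Discard the trial if $c$ is accepted.
\item \emph{Control run.} Run the solver once from $g_{\le i+1}$. Discard the
  trial if it fails.
\item For each $j$ with $i<j\le|c|$, run the solver $K$ times from $c_{\le j}$.
  Label $c$ by the largest $j$ for which a run succeeds, or by $i$ if none does.
\end{enumerate}
In total there are fewer than $2T$ calls to the learners and fewer than $2TN$
trials, each with at most $TK$ runs of the solver. Training thus takes polynomial
time.\footnote{The learners and their models are cut off at their time bounds,
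with a default output, so this holds even if a sample is mislabeled.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All expectations are over a fresh $g\sim D$. By Lemma~\ref{lem:keep}, for each
$i$, except with probability $2\epsilon$,
\begin{equation}\label{eq:gen}
  \E\,\miss(g_{\le i})\ \le\ \epsilon+\frac{\delta}{2T}.
\end{equation}

\emph{The labels are right.} Condition on the models trained before $b_i$, and
suppose that $\tau_i\le1/2$. Fix $g$ and $c$ in a trial that reaches step~3, and
let $w=s(g_{\le i+1})$. We have $\beta(c)\ge i$, and no run from an incorrect chain
succeeds. So the label is wrong only if $\beta(c)>i$ and all $K$ runs from
$c_{\le\beta(c)}$ fail. By~\eqref{eq:drift}, each of these runs succeeds with
probability at least $w/2$. The control run is independent of them, so
\[
  \Pr[\text{the trial is kept and mislabeled}]
  \ \le\ w(1-w/2)^K\ \le\ we^{-wK/2}\ \le\ \frac{2}{eK}\ \le\ \frac1K .
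\]
Hence, except with probability $N/K=\epsilon$, the sample equals the one that the
same trials would give with the true labels $\beta(c)$. Applying
Lemma~\ref{lem:keep} to the latter sample, we get, except with probability
$3\epsilon$ in all,
\begin{equation}\label{eq:back}
  \E\bigl[s(g_{\le i+1})\,\err(g_{\le i})\bigr]\ \le\ \epsilon ,
\end{equation}
since the left side is the probability that a fresh trial is kept and has
$b_i(c)\ne\beta(c)$.

Thus, with probability at least $1-5T\epsilon\ge1-\delta$, inequality
\eqref{eq:gen} holds for all $i$ and \eqref{eq:back} holds for all $i$ with
$\tau_i\le1/2$. Fix such an outcome. If $\tau>1/2$, the claimed lower bound is
negative, so we may assume that both hold for all $i$.

\emph{The losses add up.} Fix $g$ with $|g|>i$, and write $p=g_{\le i}$ and
$w=s(g_{\le i+1})$. Let $\pi$ be the probability that the solver moves from $p$ to
a correct chain. By~\eqref{eq:drift} and Lemma~\ref{lem:move},
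\[
  s(p)\ \ge\ (1-\tau)\,w\pi\ \ge\ w\pi-\tau\ \ge\ w-\miss(p)-B\,w\,\err(p)-\tau .
\]
The inequality between the two ends also holds if $|g|\le i$, since then
$s(p)=w=1$. Taking expectations and using \eqref{eq:gen} and \eqref{eq:back},
\[
  \E s(g_{\le i})\ \ge\ \E s(g_{\le i+1})-\frac{\delta}{2T}-(B+1)\epsilon-\tau
  \ \ge\ \E s(g_{\le i+1})-\frac{\delta}{T}-\tau .
\]
Summing over $i=1,\ldots,T-1$ and using $s(g_{\le T})=1$ gives
$\E s(g_{\le1})\ge1-\delta-T\tau$.

\emph{Unique solutions.} If $g$ is the only accepted chain for its problem, then
each $q$ in Definition~\ref{def:drift} equals $g_{\le j}$ for some $j\ge i+1$. Every
successful run from $g_{\le i+1}$ passes through $q$ and continues from there as a
fresh run. Hence $s(g_{\le i+1})\le s(q)$, and $\tau=0$.
\end{proof}

\section{Discussion}

The proof needs no search tree, no accounting of subtree sizes, and no retraining
on discovered solutions. Each model is trained once. The control run weights each
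trial by $s(g_{\le i+1})$, which suppresses the trials whose labels cannot be
trusted. Nothing is lost by this, because the same weight multiplies the
backtracking error in the telescoping sum: a mistake is charged only to the extent
that the solver could have finished the problem anyway.

Theorem~\ref{thm:lower} shows that the two conditions must be supplemented when
problems have several solutions. We do not claim that small drift is the weakest
possible supplement. It is a worst-case property of the trained solver, chosen to
mirror the step that the original proof takes. We leave open whether a coverage
condition on the golden paths could replace it while keeping polynomial time and
black-box learners. We also do not treat the variant with undershooting
backtrackers, which \citet{SS25} mention without proof.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The two conditions hold:}
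The only correct non-terminal chains are $(x)$ and $(x,\star)$. After $(x)$, the
generator proposes $\star$, which is always correct. After $(x,\star)$, the only
correct step is $\done\ k$, which the learner copies from any example at that
depth. This is a $1$-GPAC learner. A rejected chain $c$ has $\beta(c)=2$ if its
second step is $\star$, and $\beta(c)=1$ otherwise. This rule does not depend on
the instance, so backtracking needs no examples.

\paragraph{Learning is hard:}
Choose $r$ and $k$ uniformly and independently, and let $x^*$ be the test problem.
Except with probability $2M2^{-n}$, no training path starts with $x^*$ or contains
$\star$. Condition on this event, and fix $x^*$, the training paths, the values of
$r$ away from $x^*$, and the algorithm's random bits. The strings $r(x^*)$ and $k$
are still independent and uniform.

Count the algorithm's output as one more query. Call a query a \emph{hit} if it is
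$(x^*,\done\ r(x^*))$, or is $(x,\star,\done\ k)$ for some $x$. Success requires a
hit. The answer to any query that is not a hit is determined by what we have
fixed. So, up to and including its first hit, the algorithm follows a fixed list
of at most $Q+1$ queries. Each query on the list is a hit with probability at most
$2^{-n}$. The success probability, averaged over $(r,k)$, is therefore at most
$(2M+Q+1)2^{-n}$, and for some instance it is no larger. \qed

\end{document}
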